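\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm}
\usepackage[noend]{algpseudocode}
\newcommand{\T}{\mathcal{T}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\QEDB}{\hfill\ensuremath{\square}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sign}{sign}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{Locally Convex Sparse Learning Reaches the Centralized Recovery Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study network basis pursuit denoising (NBPDN), in which each node repeatedly solves a convex program built from its own measurements and its neighbors' estimates. The existing guarantees require every node to be able to recover the signal alone, and so show no gain from cooperation. We prove that the variant with an $\ell_2$ coupling penalty obtains the full gain, including the leading constant. Consider an $s$-sparse signal in $\mathbb{R}^N$ whose energy is spread over its support, and a random regular network with as little as one Gaussian measurement per node. All nodes converge geometrically to the signal once the total number of measurements exceeds $2s\log(N/s)$ by any fixed factor greater than one. This is the threshold of centralized basis pursuit. For well-connected directed networks the same holds with an explicit effective number of measurements. Under Gaussian noise of unknown level, the error bound has the sharp constant of the optimally tuned centralized LASSO. Under uniform noise, the error is inversely proportional to the total number of measurements. With one measurement per node, the variant with an $\ell_1$ coupling penalty fails for every choice of its parameter.
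\end{abstract}

\section{Introduction}
Estimating a sparse vector from few linear measurements is a basic task in compressive sampling, regression and sensing. In a sensor network the measurements are scattered over many nodes, and one node may hold far too few to learn the signal. Bandwidth or privacy may forbid pooling them. The simplest form of cooperation is then to exchange estimates. Zaki, Chatterjee, Mitra and Rasmussen \cite{ZCMR} proposed such a scheme, network basis pursuit denoising (NBPDN). Each node minimizes the $\ell_1$ norm plus a penalty on the distance to its neighbors' average, subject to its own data constraint. The scheme keeps no dual variables or past gradients, and has no step size to schedule.

The simulations in \cite{ZCMR} suggest that this local scheme competes with the globally optimum LASSO. The theory there assumes the restricted isometry property (RIP) of every \emph{local} matrix, under which a node already succeeds without its neighbors. We ask how much is lost by solving only local problems when no node can succeed alone. In terms of measurements and accuracy, the answer on suitable networks is that nothing is lost to leading order. Our contributions are the following.
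\begin{itemize}
\item We prove exact recovery at the threshold $2s\log(N/s)$ of centralized basis pursuit, even with one measurement per node, and we determine the order of the convergence rate.
\item We show that the same iteration attains the sharp error constant of the centralized LASSO without knowing the noise level.
\item For bounded noise and approximately sparse signals, we replace the local RIP assumption by a condition on the total number of measurements. For uniform noise we obtain an error that decays faster than that of least squares with known support.
\item We answer the question of \cite{ZCMR} about the choice of coupling norm in the case of one measurement per node: $\ell_2$ succeeds and $\ell_1$ fails.
\end{itemize}

\subsection{System Model}
Node $l\in\{1,\dots,L\}$ observes
\[
y_l=A_lx+e_l,\qquad A_l\in\mathbb{R}^{m\times N}.
\]
The total number of measurements is $M=mL$, and $A$ is the stacked $M\times N$ matrix. The weight of the link from node $r$ to node $l$ is the entry $h_{lr}$ of a matrix $H$. We write $\T$ for a set of $s$ largest entries of $x$ in magnitude, and
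\[
\Lambda=\log(N/s).
\]
Constants $\Gamma\ge1$ and $\beta>0$ are fixed throughout, and $N\to\infty$.

\begin{assumption}\label{a:net}
$H$ is right stochastic, with a stationary distribution $\pi$ satisfying $1/(\Gamma L)\le\pi_l\le\Gamma/L$. With $\Pi=\mathbf{1}\pi^\top$, the operator norm of $H-\Pi$ on $\ell_2(\pi)$ is at most $1-1/\Gamma$.
\end{assumption}
This allows directed networks and networks of bounded degree.

\begin{assumption}\label{a:mat}
The entries of $A$ are independent $\mathcal N(0,1)$ variables, $m/s\to0$, and $s\le s\Lambda\le M\le N/\log^3N$.
\end{assumption}
Thus $s$, $L$ and $\Lambda$ tend to infinity. Each node has far fewer measurements than the sparsity level, so no local matrix has the RIP of order $s$.

\begin{assumption}\label{a:sig}
The signal satisfies $\|x\|_1\ge\beta\sqrt s\,\|x\|>0$.
\end{assumption}
Here $\|\cdot\|$ is the $\ell_2$ norm. The Gaussian sparse signals simulated in \cite{ZCMR} satisfy this with high probability for any $\beta<0.79$. Section~\ref{sec:disc} removes the assumption by a local padding step.

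\subsection{Literature Review}
We first discuss distributed methods. Exact solvers, such as distributed LASSO \cite{MBG} and distributed basis pursuit \cite{MXAP}, use dual variables to solve the pooled program and inherit its accuracy in the limit. The estimate exchange methods of \cite{ZCMR,DHTP} were analyzed under local RIP conditions. Later work needs only collective conditions. Ji, Scutari, Sun and Honnappa \cite{JSSH} show that a penalized gradient method reaches squared error $O(\sigma^2s\log N/M)$, where $\sigma$ is the noise level, using $O(NL\log L)$ iterations per constant factor of progress. Gradient tracking \cite{MSSC} and two variants of distributed gradient descent \cite{ATC,DGD2} reach the same order in polylogarithmically many rounds, using very strong connectivity or repeated exchanges in each iteration. These results concern doubly stochastic weights, use the noise level or an $\ell_1$ radius for tuning, and match the centralized performance up to constant factors. We know of no earlier sharp threshold or sharp error constant for a memoryless estimate exchange rule with a fixed parameter.

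We next recall the centralized benchmarks for $s/N\to0$. Basis pursuit recovers a fixed signal with $s$ nonzero entries above $M\sim2s\Lambda$ and fails below it \cite{DT,ALMT}. At small noise, the optimally tuned LASSO has squared error asymptotic to $\sigma^2\,2s\Lambda/(M-2s\Lambda)$ \cite{OTH}. When $s\log N=o(M)$, the minimax squared error is asymptotic to $2\sigma^2s\Lambda/M$ \cite{SC}. The square-root LASSO \cite{BCW} avoids knowledge of $\sigma$ by making its threshold proportional to the residual, and we will see that NBPDN does this implicitly. For dithered quantization, centralized decoders achieve error of order $s/M$ up to logarithms \cite{J,CY}.

Our proofs use several familiar ideas. The energy inequality \eqref{eq:fejer} is of the kind used for projected consensus \cite{NOP}. Keeping iterates in a cone of nearly sparse errors is central to \cite{ANW,XZ}. Splitting a vector into blocks by magnitude comes from \cite{CRT}. The main new ingredients are Lemmas~\ref{l:track} and~\ref{l:exit}.

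\subsection{Notations and Preliminaries}
The letters $c,C$ denote positive constants depending only on $\Gamma$, $\beta$ and the margin $\delta$ of Theorem~\ref{t:sharp}. The symbol $\asymp$ means equality up to such constants. All $o(1)$ terms are uniform in the iteration number, and ``w.h.p.'' means with probability tending to one.

For arrays $u=(u_l)$ of vectors indexed by nodes, we put
\[
\ip{u}{u'}_\pi=\sum_l\pi_l\ip{u_l}{u'_l},\qquad
\|u\|_\pi=\ip uu_\pi^{1/2},\qquad
|u|_\pi=\sum_l\pi_l\|u_l\|.
\]
Matrices of size $L\times L$ act on the node index. For $u\in\mathbb{R}^N$ we view $Au$ as the array $(A_lu)$, and $A_\J$ consists of the rows held by a set $\J$ of nodes.

\begin{definition}[Effective number of measurements]
Let $Z=(I-H+\Pi)^{-1}$ be the fundamental matrix of $H$. Define
\[
G_l=Z_{ll},\qquad a_l=\frac{\pi_l}{G_l},\qquad
\chi=\sum_la_l,\qquad M_H=\frac{m\chi^2}{\sum_la_l^2}.
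\]
\end{definition}

\begin{proposition}\label{p:net}
We have $1/2\le G_l\le\Gamma$ and $M/(2\Gamma^2)\le M_H\le M$. On $\ell_2(\pi)$, the norm of $Z$ is at most $\Gamma$, and the norm of $(|Z_{lr}|)$ is at most $C\log N$.
\end{proposition}

We use Bernstein's inequality, volumetric nets and the following Gaussian facts \cite{V}. A $K$-Lipschitz function of a standard Gaussian vector exceeds its mean by $Kt$ with probability at most $e^{-t^2/2}$. For $n\le n'$, the singular values of an $n\times n'$ standard Gaussian matrix are within $\sqrt n+t$ of $\sqrt{n'}$, except with probability $2e^{-t^2/2}$. For fixed orthogonal vectors $u,u'$, the images $Au$ and $Au'$ are independent.

\begin{lemma}\label{l:gauss}
W.h.p.\ $\|A\|\le2\sqrt N$, and for all nodes $l,r$ and all $u\in\mathbb{R}^N$,
\begin{align}
\|A_lA_r^\top/N-1_{l=r}I\|&\le C/(\sqrt L\log N),\label{eq:orth}\\
\|Au\|_\pi&\le C\sqrt m\,\big(\|u\|+\sqrt{\Lambda/M}\,\|u\|_1\big).\label{eq:upper}
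\end{align}
\end{lemma}

Section~\ref{sec:alg} describes the algorithm and discusses the main result. Section~\ref{sec:an} gives the precise statements. All proofs, including those of the two statements above, are in Section~\ref{sec:pf}.

\section{Network Basis Pursuit Denoising with Few Local Measurements}\label{sec:alg}

\subsection{The Algorithm}
Algorithm~\ref{alg} is the iteration called NBPDN-2 in \cite{ZCMR}. We start it at zero, whereas \cite{ZCMR} starts from the local basis pursuit denoising estimates. Any minimizer may be chosen in each step. Replacing $\|u-v_{l,k}\|$ by $\|u-v_{l,k}\|_1$ gives NBPDN-1.

\begin{algorithm}
\caption{NBPDN-2 at node $l$}\label{alg}
\emph{Input}: $y_l$, $A_l$, $\epsilon\ge0$, $\lambda\in(0,1)$\\
\emph{Initialization}: $\hat x_{l,0}=0$\\
\emph{Iteration}: for $k=1,2,\dots$
\begin{algorithmic}[1]
\State $v_{l,k}=\sum_rh_{lr}\hat x_{r,k-1}$
\State $\hat x_{l,k}\in\argmin_u\ \lambda\|u\|_1+(1-\lambda)\|u-v_{l,k}\|$ \ s.t.\ $u\in\mathcal C_l=\{u:\|y_l-A_lu\|\le\epsilon\}$
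\end{algorithmic}
\end{algorithm}

Let $\mu_m\in[\sqrt m/2,\sqrt m]$ be the mean length of a standard Gaussian vector in $\mathbb{R}^m$. We use three rescalings of $\lambda$, and measure the error by $E_k$:
\[
\kappa=\frac{\lambda\sqrt N}{1-\lambda},\qquad
\theta=\frac{\kappa\mu_m}{m},\qquad
\alpha=\theta\sqrt s,\qquad
E_k=\Big(\frac1L\sum_l\|\hat x_{l,k}-x\|^2\Big)^{1/2}.
\]

\emph{Main Theoretical Result:} For an $s$-sparse signal and clean observations, every node converges geometrically to $x$ if
\[
\sqrt{2\log(N/s)/M_H}<\theta<1/\sqrt s,
\]
with a fixed relative margin on each side. This interval is nonempty exactly when $M_H>2s\log(N/s)$. Under Gaussian noise, the limiting error is at most $(1+o(1))\,\sigma\alpha/\sqrt{1-\alpha^2}$.

\subsection{Discussions}\label{sec:disc}
\emph{Why the trajectory matters.} Our choices of $\lambda$ give $\kappa<1$. In that case a node leaves any feasible $v_{l,k}$ unchanged, because $\|\cdot\|_1\le\sqrt N\|\cdot\|$. With clean data, every solution of $Au=y$ is therefore a fixed point, and these solutions form an affine space of dimension $N-M$. Recovery cannot be deduced from the fixed points. We have to show that the iterates never stall at a wrong solution.

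\emph{Networks without loss.} If $H$ is invariant under a transitive group of node permutations, all $a_l$ are equal and $M_H=M$. Equal weights on a random $d$-regular graph, with $d\ge3$ fixed, satisfy Assumption~\ref{a:net} w.h.p.\ \cite{F} and give $M_H=(1-o(1))M$. Indeed, the series $G_l=1+\sum_{t\ge1}((H^t)_{ll}-\pi_l)$ converges geometrically, and for each fixed radius all but $o(L)$ nodes have a tree neighborhood. On any connected undirected graph, repeated exchanges with doubly stochastic weights can make $\|H-\Pi\|\le\delta$, which gives $M_H=(1-O(\delta))M$.

\emph{Arbitrary sparse signals.} Suppose the nodes know some bound $K\ge\max(\|x\|,\sigma)$. They can append $s_0=\lceil\delta s\rceil$ artificial entries of value $K/\sqrt{s_0}$ to the signal. Each node draws the additional Gaussian columns itself and adds their contribution to $y_l$, which needs no communication. The padded signal has sparsity $s+s_0$, norm at least $\sigma$, and satisfies Assumption~\ref{a:sig} with $\beta=\sqrt\delta/2$. Theorem~\ref{t:sharp} then applies to every fixed $s$-sparse signal, with the threshold raised by a factor $1+O(\delta)$. The bound $K$ affects only the number of iterations, and does so logarithmically.

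\emph{Limitations.} Each constant factor of progress takes order $N/m$ iterations, and Theorem~\ref{t:sharp} shows that this is the true speed. The fast convergence observed in \cite{ZCMR} for $m=5s$ thus does not extend to our regime, where \cite{MSSC,ATC,DGD2} need far fewer rounds. Our results are asymptotic, and we do not prove that NBPDN-2 fails below the threshold of basis pursuit.

\section{Theoretical Analysis}\label{sec:an}
For NBPDN-2 we work on the event of Lemma~\ref{l:gauss} and assume $\sqrt{\Lambda/M}\le\theta\le1/\sqrt s$, as is the case in Theorems~\ref{t:sharp} and~\ref{t:bdd}. We put $B=\min(\Lambda,s/m)^{1/5}$, so that $B\to\infty$ and
\begin{equation}\label{eq:scales}
\sqrt{\Lambda/L}\le\theta\sqrt m\le\kappa\le2\theta\sqrt m\le2\alpha B^{-5/2}.
\end{equation}
The network average, its error and the disagreement are
\[
\bar x_k=\sum_l\pi_l\hat x_{l,k},\qquad z_k=\bar x_k-x,\qquad \Delta_{l,k}=\hat x_{l,k}-\bar x_k.
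\]

\subsection{Recurrence for the network average}
We first show that a local step is a soft thresholding whose threshold is proportional to the size of the step.

\begin{lemma}[Local step]\label{l:local}
For every $l$ and $k\ge1$ there are $w_{l,k}\in\mathbb{R}^m$ and a subgradient $g_{l,k}$ of $\|\cdot\|_1$ at $\hat x_{l,k}$ such that $-A_l^\top w_{l,k}$ lies in the normal cone of $\mathcal C_l$ at $\hat x_{l,k}$, and
\[
N(\hat x_{l,k}-v_{l,k})=A_l^\top w_{l,k}-t_{l,k}g_{l,k},\qquad
t_{l,k}=\kappa\sqrt N\|\hat x_{l,k}-v_{l,k}\|=(1+O(\kappa))\kappa\|w_{l,k}\|.
\]
\end{lemma}
Averaging over the nodes gives, for every $u\in\mathbb{R}^N$,
\begin{equation}\label{eq:avg}
N\ip{u}{\bar x_k-\bar x_{k-1}}=\ip{Au}{w_k}_\pi-\sum_l\pi_lt_{l,k}\ip u{g_{l,k}}.
\end{equation}
The next lemma identifies the multipliers $w_k$. Let $\mathrm{proj}_l$ be the projection onto the ball of radius $\epsilon$ about $y_l$, and define
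\[
\omega_l(u)=\big(\mathrm{proj}_l(A_lu)-A_lu\big)/G_l,\qquad R_k=\|\omega(\bar x_k)\|_\pi.
\]
The factor $G_l$ accounts for the corrections of node $l$ that return to it through the network.

\begin{lemma}[Tracking]\label{l:track}
Let $k_0=\lceil\Gamma\log(1/\kappa)\rceil$. For all $k\ge0$ we have $\sqrt N\|\Delta_k\|_\pi\le CR_k$. For $k\ge1$ we have $R_k=(1+O(\kappa))R_{k-1}$ and
\begin{equation}\label{eq:move}
\sqrt N\|\bar x_k-\bar x_{k-1}\|\le C\big(R_k/\sqrt L+\kappa|w_k|_\pi\big)\le C\kappa R_k.
\end{equation}
For $k\le k_0$ we have $\|\bar x_k\|_1\le\sqrt N\|\bar x_k\|\le R_0$. For $k>k_0$,
\begin{equation}\label{eq:track}
\|w_k-\omega(\bar x_k)\|_\pi+\|w_k-\omega(\bar x_{k-1})\|_\pi\le C\kappa R_k.
\end{equation}
\end{lemma}

To exclude stalling, we trap $\bar x_k$ in a slightly enlarged weighted $\ell_1$ ball. Let $W=1$, or let $W=B$ with $x$ supported on $\T$. Let $\mathcal Q$ be the set of vectors with entries in $\{0,\pm1\}$ on $\T$ and in $\{0,\pm W\}$ outside $\T$. Put
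\[
\rho_k=(\|z_k\|^2+\sigma^2)^{1/2},\qquad b_k=B\sqrt{m/N}\,\rho_k,
\]
where $\sigma$ is the Gaussian noise level, taken to be zero for bounded noise. We call iteration $k$ \emph{confined} if
\begin{equation}\label{eq:conf}
\ip q{\bar x_k}\le\|x\|_1+b_k\sqrt{\|q\|_1}\qquad\text{for all }q\in\mathcal Q.
\end{equation}
The square-root term leaves room for the small dense errors caused by disagreement.

\begin{lemma}[Exit condition]\label{l:exit}
Let $k>k_0$, and suppose that $k-1$ is confined and $k$ is not. Suppose also that $\|\bar x_k\|\le C\|x\|$ and that, for some $p$ with $pL\kappa^2\ge1$,
\[
R_k^2\le Cpm\rho_k^2,\qquad |w_k|_\pi\ge cp\sqrt m\,\rho_k>0.
\]
Then some $q\in\mathcal Q$, with support $\mathcal S$, satisfies:
\begin{enumerate}
\item[(i)] $\ip q{z_k}>0$ and $\|q\|^2\ge cs$;
\item[(ii)] $\|(\bar x_k)_{\mathcal S^c}\|\le2b_k\sqrt{\log N}$ and $\|(\bar x_k)_{\mathcal S^c}\|_1\le2b_k\sqrt N$;
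\item[(iii)] $\ip{Aq}{w_k}_\pi\ge(1-o(1))\,\kappa\|q\|_1|w_k|_\pi$.
\end{enumerate}
\end{lemma}
We obtain the recovery theorems by showing that a Gaussian matrix cannot produce the correlation in (iii).

\subsection{Bounds on estimation error for clean and Gaussian observations}
Here the algorithm is run with $\epsilon=0$ even if the data are noisy, so it uses no information about $\sigma$.

\begin{theorem}[Recovery at the centralized threshold]\label{t:sharp}
Let Assumptions~\ref{a:net}--\ref{a:sig} hold, and let $x$ be a fixed $s$-sparse vector. Let the noise entries be independent $\mathcal N(0,\sigma^2)$ variables, independent of $A$, with $0\le\sigma\le\|x\|$. Fix $\delta\in(0,1)$, and run NBPDN-2 with $\epsilon=0$ and
\begin{equation}\label{eq:window}
(1+\delta)\sqrt{2\Lambda/M_H}\le\theta\le(1-\delta)/\sqrt s.
\end{equation}
Then w.h.p., for all $k\ge0$,
\[
E_k\le Ce^{-ckm/N}\|x\|+(1+o(1))\frac{\alpha}{\sqrt{1-\alpha^2}}\,\sigma.
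\]
If $\sigma=0$, then also $E_k\ge ce^{-Ckm/N}\|x\|$ for all $k$.
\end{theorem}
At the left end of \eqref{eq:window}, the theorem gives
\[
\limsup_{k\to\infty}E_k^2\le(1+o(1))\,\sigma^2\,\frac{2(1+\delta)^2s\Lambda}{M_H-2(1+\delta)^2s\Lambda}.
\]
Since $\delta$ is arbitrary, networks with $M_H\sim M$ match the LASSO formula of \cite{OTH}. If moreover $s\log N=o(M)$, they match the minimax constant of \cite{SC}.

\subsection{Bounds on estimation error for bounded noise}
We now return to the noise model of \cite{ZCMR}. The signal need not be exactly sparse.

\begin{theorem}[Bound on estimation error]\label{t:bdd}
Let Assumptions~\ref{a:net} and~\ref{a:mat} hold. There are constants $\alpha_0,C_0>0$ with the following property. If $\theta=\alpha_0/\sqrt s$ and $M\ge C_0s\Lambda$, then w.h.p.\ the bounds below hold for all $k\ge1$ and all $x$ satisfying Assumption~\ref{a:sig}.
\begin{enumerate}
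\item[(a)] For every noise with $\|e_l\|\le\epsilon$ at all nodes,
\[
E_k\le C\Big(e^{-ckm/N}\|x\|+\frac{\|x_{\T^c}\|_1}{\sqrt s}+\frac{\epsilon}{\sqrt m}\Big).
\]
\item[(b)] If $m=1$ and the $e_l$ are independent, uniform on $[-\epsilon,\epsilon]$ and independent of $A$,
\[
E_k\le C\Big(e^{-ck/N}\|x\|+\frac{\epsilon N}{k}+\frac{\|x_{\T^c}\|_1}{\sqrt s}+\epsilon\,\frac{s\Lambda}{M}\Big).
\]
\end{enumerate}
\end{theorem}
Part (a) has the form of the bounds in \cite{ZCMR}, but it needs no local RIP and does not grow with $k$. The noise in (b) is that of a dithered uniform quantizer applied to the measurements of a fixed signal. For an $s$-sparse signal, the limiting error in (b) is $O(\epsilon s\Lambda/M)$. Least squares on the true support has root mean square error $\epsilon\sqrt{s/(3(M-s-1))}$, which is larger when $M\gg s\Lambda^2$. The gain comes from enforcing the $L$ local constraints separately.

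\subsection{Lower bound on estimation error for NBPDN-1}
It was hypothesized in \cite{ZCMR} that the $\ell_1$ coupling helps by promoting sparsity. With one measurement per node, it prevents the nodes from finding the support.

\begin{theorem}[Failure of NBPDN-1]\label{t:l1}
Let $m=1$, let $A$ be standard Gaussian, and fix $x$. For every $H$, $\lambda$, $\epsilon$ and noise, and with either initialization, NBPDN-1 satisfies
\[
\mathbb{E}\inf_{l,k}\|\hat x_{l,k}-x\|^2\ge(1-L/N)\|x\|^2.
\]
\end{theorem}

\section{Conclusion}
Exchanging locally convex estimates is enough to reach the recovery threshold and the noise sensitivity of centralized $\ell_1$ minimization. The unsquared $\ell_2$ penalty supplies a threshold that follows the residual, and the network enters the leading constants only through $M_H$. The price is order $N/m$ iterations. The range $m\asymp s$, and slowly mixing networks with one exchange per iteration, remain to be analyzed.

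\section{Theoretical proofs}\label{sec:pf}

\subsection{Proof of Proposition~\ref{p:net}}
We have $Z=I+\sum_{t\ge1}(H^t-\Pi)$ and $H^t-\Pi=(H-\Pi)^t$. Hence the norm of $Z$, and so each $G_l$, is at most $\Gamma$. Let $f$ be column $l$ of $Z$ and $f'=(H-\Pi)f$. Then $f-f'$ is the indicator of $l$, and
\[
2\pi_lG_l=2\ip{f-f'}{f}_\pi=\pi_l+\|f\|_\pi^2-\|f'\|_\pi^2\ge\pi_l.
\]
Thus $1/\Gamma\le\chi\le2$ and $\max_la_l\le2\Gamma/L$. The bounds on $M_H$ follow from $\chi^2/L\le\sum_la_l^2\le\chi\max_la_l$.

The entrywise absolute value of $H^t-\Pi$ is dominated by $H^t+\Pi$, so its norm is at most $2$. Comparing with the Hilbert--Schmidt norm also bounds it by $\sqrt L(1-1/\Gamma)^t$. Summing the smaller bound over $t$ proves the last claim. \QEDB

\subsection{Proof of Lemma~\ref{l:gauss}}
Apply the singular value bound, with $t=\sqrt{6\log N}$, to $A$ and to the stacked matrix of each pair of nodes. This bounds $\|A\|$, and it bounds the left side of \eqref{eq:orth} by $C\sqrt{m\log N/N}\le C/(\sqrt L\log N)$.

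Let $i=\lceil M/\Lambda\rceil\ge s$. Since $\binom Ni\le e^{CM}$, w.h.p.\ every submatrix with $i$ columns has norm at most $C\sqrt M$. Split $u$ into blocks of $i$ entries in decreasing order of magnitude. The norms of the blocks after the first sum to at most $\|u\|_1/\sqrt i$, which gives \eqref{eq:upper}. \QEDB

\subsection{Proof of Lemma~\ref{l:local}}
Let $d=\hat x_{l,k}-v_{l,k}$. If $d=0$, take $w=0$. Otherwise, optimality gives a subgradient $g$ such that $-(Nd+tg)$ is normal to $\mathcal C_l$ at $\hat x_{l,k}$, where $t=\kappa\sqrt N\|d\|$. The set $\mathcal C_l$ is invariant under translation by $\ker A_l$, so $Nd+tg=A_l^\top w$ for some $w$. Since $\|tg\|\le\kappa N\|d\|$, we get $\|A_l^\top w\|=(1+O(\kappa))N\|d\|$. By \eqref{eq:orth}, we also have $\|A_l^\top w\|=(1+O(\kappa))\sqrt N\|w\|$. \QEDB

\subsection{Proof of Lemma~\ref{l:track}}
We compare $\Delta_k$ with the disagreement that would be expected if the average were frozen. Define
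\[
\xi_{l,k}=A_l^\top\omega_l(\bar x_k)/N,\qquad f_k=Z\xi_k,\qquad D_k=\sqrt N\|\Delta_k-f_k\|_\pi.
\]
Then $\sqrt N\|f_k\|_\pi\le2\Gamma R_k$, and in particular $D_0\le2\Gamma R_0$.

Fix $k\ge1$, and write $\omega,\xi,f,\Delta,D,R$ for the quantities at time $k-1$. The definition of $Z$ gives $f-\xi=(H-\Pi)f$. Moreover,
\[
A_lf_l=G_l\omega_l+\psi_l,\qquad \psi_l=\sum_rZ_{lr}(A_lA_r^\top/N-1_{l=r}I)\,\omega_r.
\]
Proposition~\ref{p:net} and \eqref{eq:orth} give $\|\psi\|_\pi\le CR/\sqrt L\le C\kappa R$.

Put $x_l^\circ=\bar x_{k-1}+f_l-A_l^\dagger\psi_l$, where $\dagger$ denotes the pseudo-inverse. Then $A_lx_l^\circ=\mathrm{proj}_l(A_l\bar x_{k-1})$, so $x_l^\circ\in\mathcal C_l$ and $-\xi_l$ is normal to $\mathcal C_l$ at $x_l^\circ$. Let $P_l$ be the projection onto $\mathcal C_l$. Together with Lemma~\ref{l:local}, we obtain
\[
\hat x_{l,k}=P_l(v_{l,k}-t_{l,k}g_{l,k}/N),\qquad x_l^\circ=P_l(x_l^\circ-\xi_l).
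\]
Since $v_{l,k}=\bar x_{k-1}+((H-\Pi)\Delta)_l$, the two arguments of $P_l$ differ by
\[
((H-\Pi)(\Delta-f))_l-t_{l,k}g_{l,k}/N+A_l^\dagger\psi_l.
\]
Both $P_l$ and $I-P_l$ are nonexpansive. Therefore
\[
\max\big\{\sqrt N\|\hat x_k-x^\circ\|_\pi,\ \tfrac12\|w_k-\omega\|_\pi\big\}\le(1-1/\Gamma)D+C\kappa(\|w_k\|_\pi+R).
\]
It follows that $\|w_k\|_\pi\le C(D+R)$ and $\|w_k-\omega\|_\pi\le C(D+\kappa R)$. By \eqref{eq:avg} and $\|A\|\le2\sqrt N$,
\[
\sqrt N\|\bar x_k-\bar x_{k-1}\|\le C\big(\|w_k\|_\pi/\sqrt L+\kappa|w_k|_\pi\big)\le C\kappa(D+R).
\]
As $\omega_l(u)$ is a $2$-Lipschitz function of $A_lu$, the quantities $\|\omega(\bar x_k)-\omega\|_\pi$ and $\sqrt N\|f_k-f\|_\pi$ are also at most $C\kappa(D+R)$. Now use the identity
\[
\Delta_{l,k}-f_{l,k}=(\hat x_{l,k}-x_l^\circ)+(f_l-f_{l,k})-A_l^\dagger\psi_l-(\bar x_k-\bar x_{k-1}).
\]
We arrive at
\[
D_k\le(1-1/\Gamma)D+C\kappa(D+R),\qquad |R_k-R|\le C\kappa(D+R).
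\]
If $R_0=0$, all these quantities vanish for all $k$. Otherwise, induction gives $D_k/R_k\le2\Gamma$ and
\[
D_k/R_k\le(1-1/\Gamma)D_{k-1}/R_{k-1}+C\kappa.
\]
Thus $D_k\le C\kappa R_k$ for $k\ge k_0$. This proves every claim except the one for $k\le k_0$, which follows by summing \eqref{eq:move}, since $\kappa k_0\to0$. \QEDB

\subsection{Proof of Lemma~\ref{l:exit}}
Let $q$ maximize $\ip q{\bar x_k}-b_k\sqrt{\|q\|_1}$ over $\mathcal Q$, and put $j=\|q\|_1$. Then $\ip q{\bar x_k}>\|x\|_1\ge\ip qx$. With Cauchy--Schwarz and Assumption~\ref{a:sig}, this proves (i). Since $\|q\|^2\le Bj$, we also have $j\ge cs/B$.

Extend $q$, with matching signs, to the $i$ largest entries of $\bar x_k$ outside $\mathcal S$. Their total weight is some $j'\ge i$, and the penalty rises by at most $b_k\sqrt{j'}$. By maximality, the smallest of these entries has magnitude at most $b_k/\sqrt{j'}\le b_k/\sqrt i$. This proves (ii).

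Deleting an index $i\in\mathcal S$ cannot improve $q$ either, so $\sign(q_i)(\bar x_k)_i\ge b_k/(2\sqrt j)$. Hence $(g_{l,k})_i=\sign(q_i)$ unless $|(\Delta_{l,k})_i|\ge b_k/(2\sqrt j)$. Consequently
\[
\ip q{g_{l,k}}\ge j-\frac{4\sqrt j}{b_k}\|q\|\|\Delta_{l,k}\|\ge j\Big(1-\frac{4\sqrt B\|\Delta_{l,k}\|}{b_k}\Big).
\]
By Lemmas~\ref{l:local} and~\ref{l:track} and the hypotheses,
\[
\frac{\sqrt B}{b_k}\sum_l\pi_lt_{l,k}\|\Delta_{l,k}\|\le\frac{C\kappa R_k^2}{\sqrt{Bm}\,\rho_k}\le\frac{C\kappa|w_k|_\pi}{\sqrt B}.
\]
Thus $\sum_l\pi_lt_{l,k}\ip q{g_{l,k}}\ge(1-o(1))\kappa j|w_k|_\pi$.

Finally, $q$ satisfies \eqref{eq:conf} at time $k-1$ and violates it at time $k$. The hypotheses give $R_k/\sqrt L\le C\kappa|w_k|_\pi$, and $|\rho_k-\rho_{k-1}|\le\|\bar x_k-\bar x_{k-1}\|$. So \eqref{eq:move} yields
\[
N\ip q{\bar x_k-\bar x_{k-1}}>N(b_k-b_{k-1})\sqrt j\ge-CB\sqrt{mj}\,\kappa|w_k|_\pi.
\]
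Here $B\sqrt{m/j}\le CB^{3/2}\sqrt{m/s}\to0$. Substituting both estimates in \eqref{eq:avg} proves (iii). \QEDB

\subsection{Proof of Theorem~\ref{t:sharp}}
Take $W=B$. Write the noise as $\sigma$ times an extra Gaussian column of $A$, with index $0$, and put $\tilde z_k=(-\sigma,z_k)$. Other vectors of $\mathbb{R}^N$ are extended by zero. The bound \eqref{eq:upper} remains valid w.h.p. We have $\|\tilde z_k\|=\rho_k$ and $\omega_l(\bar x_k)=-A_l\tilde z_k/G_l$. Define
\[
[u,u']=\sum_la_l\ip{A_lu}{A_lu'},\qquad
V(u)=\Big(\sum_la_l^2\|A_lu\|^2\Big)^{1/2},\qquad
V_0=\frac{m\chi}{\sqrt{M_H}}.
\]
Then $\ip{Au}{\omega(\bar x_k)}_\pi=-[u,\tilde z_k]$, $\mathbb{E}V(u)^2=V_0^2\|u\|^2$ and $V_0\asymp m/\sqrt M$.

\emph{Step 1: Gaussian events.} Let $s'=\lceil s/B\rceil$. Let $\mathcal V$ be the set of unit vectors supported on $\{0\}\cup\T$ and $s'$ further coordinates. It is a union of spheres. Choose a $1/B$-net in each, and call their union $\U$. We can arrange that
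\[
\log|\U|\le s'\log(eN/s')+Cs\log(3B)\le Cs\Lambda/B.
\]
W.h.p., for all $u,u'\in\mathcal V$,
\begin{equation}\label{eq:bil}
\big|[u,u']-m\chi\ip u{u'}\big|\le Cm\sqrt{s\Lambda/(BM)}=o(m\alpha).
\end{equation}
This follows from Bernstein's inequality on $\U\times\U$ and the usual net bound for a bilinear form on each pair of subspaces. W.h.p.\ we also have, for all $u\in\U$,
\begin{equation}\label{eq:conc}
\sum_la_l\|A_lu\|=(1+o(1))\chi\mu_m,\qquad V(u)\le(1+o(1))V_0.
\end{equation}
Indeed, these functions of $Au$ have Lipschitz constants $C/\sqrt L$ and $C/L$, and $\log|\U|=o(M)$.

For nonzero $q\in\mathcal Q$, let $n_q$ be the number of its nonzero entries outside $\T$, and put $\eta_q=n_q\Lambda+5s$. Then
\[
\sum_qe^{-\eta_q}\le e^{-5s}\,3^s(1+2s/N)^N\le e^{-s}.
\]
So the following hold w.h.p.\ for all such $q$:
\begin{align}
V(q)&\le V_0\|q\|\big(1+C\sqrt{\eta_q/M}\big),\label{eq:Vq}\\
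|[q,u]|&\le V(q)\|u\|\big(\sqrt{s+n_q}+\sqrt{2\eta_q}\big)
&&\text{for }u\perp q\text{ supported on }\{0\}\cup\T\cup\mathrm{supp}\,q,\label{eq:small}\\
\big|[q-\ip qu u,\,u]\big|&\le V(u)\|q\|\sqrt{2(\eta_q+\log|\U|)}
&&\text{for }u\in\U.\label{eq:large}
\end{align}
The first bound is Gaussian concentration. For the second, condition on $Aq$. The functional $u\mapsto[q,u]/V(q)$ is then a standard Gaussian vector in a space of dimension $s+n_q$. For the third, condition on $Au$. The bracket is then centered Gaussian with standard deviation at most $V(u)\|q\|$. We also note that $\|Aq\|_\pi\le C\sqrt L\,V(q)$.

\emph{Step 2: Consequences of confinement.} Let $z_k'$ be the restriction of $z_k$ to $\T$ and its $s'$ largest entries outside $\T$. Put $\zeta_k=\|z'_k\|$ and $z_k''=z_k-z_k'$.

Suppose $k\ge k_0$ is confined. In \eqref{eq:conf}, take $q=\sign(x)$ on $\T$ and $q=B\sign(z_k)$ on the $i\ge s'$ largest entries outside $\T$. The magnitudes of these $i$ entries then sum to at most $\sqrt s\,\zeta_k/B+2b_k\sqrt i$. Dividing by $i$ bounds the $i$th entry, and hence
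\[
\|z_k''\|\le\zeta_k/\sqrt B+2b_k\sqrt{\log N},\qquad \|z_k''\|_1\le\sqrt s\,\zeta_k/B+2b_k\sqrt N.
\]
Assumption~\ref{a:mat} and \eqref{eq:scales} imply
\begin{equation}\label{eq:b}
b_k\sqrt{\log N}+b_k\sqrt{N\Lambda/M}\le2B\kappa\rho_k.
\end{equation}
With \eqref{eq:upper}, this gives
\begin{equation}\label{eq:tail}
\|z_k''\|+\|Az_k''\|_\pi/\sqrt m\le C(\zeta_k+\alpha\rho_k)/\sqrt B.
\end{equation}
In particular, $R_k\le C\sqrt m\,\rho_k$ and $\rho_k\le(1+o(1))(\zeta_k^2+\sigma^2)^{1/2}$.

Now let $k>k_0$, and suppose only that $k-1$ is confined. Approximate the direction of $(-\sigma,z'_{k-1})$ by a net point $u\in\U$ from the same sphere. Apply \eqref{eq:upper} to the difference, use \eqref{eq:tail} at time $k-1$, and pass to time $k$ by Lemma~\ref{l:track}. We obtain $\rho_k=(1+O(\kappa))\rho_{k-1}$, $R_k\le C\sqrt m\,\rho_k$, and
\begin{equation}\label{eq:net}
\|\tilde z_k-\rho_ku\|+\big\|(w_{l,k}+\rho_kA_lu/G_l)_l\big\|_\pi/\sqrt m\le C\rho_k/\sqrt B.
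\end{equation}
By \eqref{eq:conc} and $\kappa\mu_m=m\theta$, it follows that
\begin{equation}\label{eq:thr}
\kappa|w_k|_\pi=(1+o(1))\,m\chi\theta\rho_k.
\end{equation}

\emph{Step 3: Contraction.} Let $k>k_0$, with both $k-1$ and $k$ confined. If $\zeta_k>0$, put $u=z_k'/\zeta_k\in\mathcal V$. Then $\zeta_k-\zeta_{k-1}\le\ip u{z_k-z_{k-1}}$ and $\|u\|_1\le(1+o(1))\sqrt s$. By \eqref{eq:track}, \eqref{eq:bil} and \eqref{eq:tail},
\[
\ip{Au}{w_k}_\pi\le-(1-o(1))m\chi\zeta_k+o(m\alpha\rho_k).
\]
By \eqref{eq:thr}, the last term of \eqref{eq:avg} has magnitude at most $(1+o(1))m\chi\alpha\rho_k$. So, for some $\alpha'=(1+o(1))\alpha$ independent of $k$,
\[
\zeta_k-\zeta_{k-1}\le-(1-o(1))\frac{m\chi}{N}\Big(\zeta_k-\alpha'\sqrt{\zeta_k^2+\sigma^2}\Big).
\]
As a function of $\zeta_k$, the last factor has slope at least $1-\alpha'\ge\delta/2$, and it vanishes at $\zeta_*=\sigma\alpha'/\sqrt{1-\alpha'^2}$. Therefore
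\begin{equation}\label{eq:contr}
(1+cm/N)(\zeta_k-\zeta_*)_+\le(\zeta_{k-1}-\zeta_*)_+.
\end{equation}
This also holds trivially when $\zeta_k=0$.

\emph{Step 4: Every iteration $k\ge k_0$ is confined.} By \eqref{eq:upper}, $R_0\le C\sqrt m\|x\|$. Lemma~\ref{l:track} then shows that $\zeta_k$, $\|z_k\|$ and $E_k$ all equal $(1+o(1))\|x\|$ for $k\le k_0$. It also gives $B\|\bar x_{k_0}\|_1\le CB\sqrt m\|x\|\le\|x\|_1$, so $k_0$ is confined.

Suppose $k$ is the first later iteration that is not confined. Steps 2 and 3 give $0<\rho_k\le C\|x\|$, and Lemma~\ref{l:exit} applies with $p=1$. Take $q$ and $\mathcal S$ from it, and put $j=\|q\|_1$. Since $cs\le\|q\|^2\le Bj$ and $n_q\le j/B$,
\begin{equation}\label{eq:qsize}
\|q\|\sqrt{n_q}\le j,\qquad \|q\|\sqrt s\le CBj.
\end{equation}
We claim that
\begin{equation}\label{eq:claim}
\ip{Aq}{w_k}_\pi\le(1+o(1))V_0\rho_k\|q\|\big(\sqrt{s+n_q}+\sqrt{2\eta_q}\big)+o(m\theta j\rho_k).
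\end{equation}

First let $\eta_q\le M/\sqrt B$. Then $V(q)\le(1+o(1))V_0\|q\|$ by \eqref{eq:Vq}. Let $u$ be the restriction of $\tilde z_k$ to $\{0\}\cup\T\cup\mathcal S$. By Lemma~\ref{l:exit}(ii), \eqref{eq:upper}, \eqref{eq:track} and \eqref{eq:b},
\[
\ip{Aq}{w_k}_\pi\le-[q,u]+CB\kappa m\|q\|\rho_k.
\]
The last term is at most $CB^2\sqrt{m/s}\,m\theta j\rho_k=o(m\theta j\rho_k)$. Since $\ip qu>0$ and $[q,q]\ge0$, the component of $u$ along $q$ contributes a nonpositive amount to $-[q,u]$. Applying \eqref{eq:small} to the orthogonal component proves \eqref{eq:claim}.

Next let $\eta_q>M/\sqrt B$, and take $u\in\U$ from \eqref{eq:net}. Then $\ip qu\ge-C\|q\|/\sqrt B$, $0\le[u,u]\le Cm$, and $\log|\U|=o(\eta_q)$. From \eqref{eq:conc}, \eqref{eq:Vq}, \eqref{eq:large} and \eqref{eq:net},
\[
\ip{Aq}{w_k}_\pi\le\rho_k\|q\|\Big((1+o(1))V_0\sqrt{2\eta_q}+\frac{Cm}{\sqrt B}\big(1+\sqrt{\eta_q/M}\big)\Big).
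\]
The second term in parentheses is $o(V_0\sqrt{\eta_q})$, because $\sqrt{\eta_q/M}>B^{-1/4}$. So \eqref{eq:claim} holds again.

By \eqref{eq:qsize}, $\|q\|(\sqrt{s+n_q}+\sqrt{2\eta_q})\le j(\sqrt{2\Lambda}+CB)$, and $B=o(\sqrt\Lambda)$. Thus \eqref{eq:claim} gives
\[
\ip{Aq}{w_k}_\pi\le jm\chi\rho_k\big(\sqrt{2\Lambda/M_H}+o(\theta)\big).
\]
Lemma~\ref{l:exit}(iii) and \eqref{eq:thr} bound the same quantity below by $(1-o(1))jm\chi\rho_k\theta$. This contradicts \eqref{eq:window}.

\emph{Step 5: The error bounds.} We now have \eqref{eq:contr} for all $k>k_0$. By Lemma~\ref{l:track} and \eqref{eq:tail},
\[
c\zeta_k\le E_k\le\|z_k\|+C\|\Delta_k\|_\pi\le(1+o(1))\zeta_k+o(\alpha\sigma).
\]
Since $k_0m/N\le C$, the upper bound follows. If $\sigma=0$, use $u=z'_{k-1}/\zeta_{k-1}$ in \eqref{eq:avg}. Cauchy--Schwarz, \eqref{eq:upper} and \eqref{eq:thr} give
\[
\zeta_k-\zeta_{k-1}\ge\ip u{z_k-z_{k-1}}\ge-Cm\zeta_k/N,
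\]
which proves the lower bound. \QEDB

\subsection{Proof of Theorem~\ref{t:bdd}}
Take $W=1$. Let $\nu>0$ be a small constant, and set $\alpha_0=\sqrt\nu$ and $C_0=\nu^{-4}$. Until the end of the proof, $c$ and $C$ do not depend on $\nu$. In part (a), put $r_*=\epsilon/(\nu\sqrt m)$ and $p=1$. In part (b), where we may assume $\epsilon>0$, put $r_*=C_0\epsilon s\Lambda/M$ and $p=\min(1,\|z_k\|/\epsilon)$.

Call $k>k_0$ \emph{regular} if $\|z_k\|>r_*$ and $\|z_k\|_1\le5\sqrt s\|z_k\|$. In Steps 1 and 2 we show that w.h.p.\ every regular iteration satisfies
\begin{gather}
R_k^2\asymp pm\|z_k\|^2,\qquad |w_k|_\pi\asymp p\sqrt m\|z_k\|,\label{eq:sizes}\\
\ip{Aq}{w_k}_\pi\le C\nu pm\|z_k\|\big(\sqrt j+j/\sqrt s\big)\label{eq:corr}
\end{gather}
for all $q\in\{0,\pm1\}^N$ with $\ip q{z_k}\ge0$, where $j=\|q\|_1$. The events used do not involve $x$.

\emph{Step 1: A comparison array.} Let $s_1=\lceil s/\nu^2\rceil$. Let $\U$ now be a union of $\nu$-nets of the unit balls of all coordinate subspaces of dimension $s_1$, with $\log|\U|\le2s_1\Lambda$. Put $\eta_q=j\Lambda+5s$, so that again $\sum_qe^{-\eta_q}\le e^{-s}$.

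Choose $r\in[\|z_k\|,2\|z_k\|]$. In part (b), take $r$ of the form $2^ir_*$ and use it in place of $\|z_k\|$ in the definition of $p$, which changes $p$ by at most a factor $2$. With $n=pM$, we have $n\ge C_0s\Lambda$ and $s_1\Lambda\le2\nu^2n$. Splitting into blocks gives
\[
z_k=ru+z',\qquad u\in\U,\quad\|u\|\ge1/4,
\]
where $z'$ is a sum of $s_1$-sparse vectors whose norms add up to at most $6\nu r$.

We construct an array $\omega'$ that depends on $A$ only through $Au$, and a set $\J$ of nodes outside which $w_k$ and $\omega'$ vanish, such that
\begin{equation}\label{eq:cmp}
\begin{gathered}
\|w_k-\omega'\|_\pi\le C\nu\sqrt{pm}\,r,\qquad
\|\omega'\|_\pi\le C\sqrt{pm}\,r,\qquad
|\omega'|_\pi\ge cp\sqrt m\,r,\qquad
\ip{Au}{\omega'}_\pi\le0,\\
|\J|\le CpL,\qquad \|A_\J u\|^2\le Cn,\qquad \|A_\J q\|^2\le Cj(n+\eta_q)\ \text{ for all }q.
\end{gathered}
\end{equation}

Suppose first that $r\ge\epsilon/(\nu\sqrt m)$. Then $p=1$, and this case covers part (a). Let $\J$ contain all nodes, and put $\omega'_l=-rA_lu/G_l$. Since $\|G_l\omega_l(\bar x_k)+A_lz_k\|\le2\epsilon$, the first two bounds follow from \eqref{eq:upper} and \eqref{eq:track}. The bounds on $|\omega'|_\pi$, $\|Au\|$ and $\|Aq\|$ follow from Gaussian concentration and union bounds over $u$ and $q$. These events do not depend on $r$.

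In the remaining case $m=1$, the noise is uniform, and $r$ takes $O(\log N)$ values. Each event below fails with probability $O(e^{-s\Lambda})=O(1/N)$, so we may take a union bound over these values. Let $\gamma_l=\epsilon-|e_l|$. Chernoff bounds at dyadic levels give, w.h.p.,
\[
\#\{l:\gamma_l\le r\}\ge cn,\qquad \#\{l:\gamma_l\le tr\}\le Ctn\quad\text{for all }t\ge1.
\]
Condition on such a noise, and define $\phi(\J)=\sum_{l\in\J}(1+\gamma_l/r)$. Then
\[
\sum_\J e^{-\phi(\J)}\le\exp\Big(\sum_le^{-\gamma_l/r}\Big)\le e^{Cn}.
\]
The singular value bound and a weighted union bound now give, for all sets $\J$, all $s_1$-sparse $u'$ and all $q$,
\begin{equation}\label{eq:sub}
\|A_\J u'\|^2\le C\|u'\|^2(n+\phi(\J)),\qquad \|A_\J q\|^2\le Cj(n+\phi(\J)+\eta_q).
\end{equation}
We also need the implication
\begin{equation}\label{eq:self}
\sum_{l\in\J}(\gamma_l/r)^2\le C(n+\phi(\J))\quad\Longrightarrow\quad\phi(\J)=O(n).
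\end{equation}
To see it, note that the nodes with $\gamma_l\le tr$ contribute $O(t^2n)$ to $\phi(\J)$. The other nodes contribute at most $(2C/t)(n+\phi(\J))$. Now take $t$ to be a large constant.

We have $|\omega_l(\bar x_k)|\le2|A_lz_k|$, and $\omega_l(\bar x_k)=0$ unless $\gamma_l\le|A_lz_k|$. Applying \eqref{eq:sub} and \eqref{eq:self} to the set of such nodes gives $R_k^2\le Cpr^2$. By Lemma~\ref{l:track}, this implies $\sum_l|A_l\Delta_{l,k}|^2\le Cnr^2$. Apply \eqref{eq:sub} and \eqref{eq:self} once more, to
\[
\J=\{l:\gamma_l\le|A_lz_k|+r|A_lu|+|A_l\Delta_{l,k}|\}.
\]
We get $\phi(\J)\le Cn$, which proves the second line of \eqref{eq:cmp}.

Put $\omega'=\omega(x+ru)$. Its $l$th entry is a function of $e_l-rA_lu$, and $(A_lu)\omega'_l\le0$ because $|e_l|\le\epsilon$. For $l\notin\J$, the points $\bar x_k$, $x+ru$ and $\hat x_{l,k}$ are interior to $\mathcal C_l$, so $\omega_l(\bar x_k)=\omega'_l=w_{l,k}=0$. The first two bounds in \eqref{eq:cmp} now follow from \eqref{eq:track}, \eqref{eq:sub} and the Lipschitz property of $\omega_l$. For fixed $u$, each node with $\gamma_l\le r$ independently has $|\omega'_l|\ge r/\Gamma$ with probability at least $c$. Hence the third bound fails with probability at most $e^{-cn}$. For small $\nu$ this permits a union bound over $\U$.

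\emph{Step 2: Proof of \eqref{eq:sizes} and \eqref{eq:corr}.} On arrays supported on $\J$ we have $|\cdot|_\pi\le C\sqrt p\,\|\cdot\|_\pi$. For small $\nu$, the bounds \eqref{eq:cmp} and \eqref{eq:track} therefore imply \eqref{eq:sizes}.

Write $q=\tau u+q_\perp$ with $q_\perp\perp u$. If $\ip q{z_k}\ge0$, then $\tau\ge-C\nu\sqrt j$. By \eqref{eq:cmp} and Cauchy--Schwarz on $\J$,
\[
\tau\ip{Au}{\omega'}_\pi\le C\nu\sqrt j\,pmr,\qquad
\ip{Aq}{w_k-\omega'}_\pi\le C\nu\sqrt j\,pmr\sqrt{1+\eta_q/n}.
\]
For fixed $q$, $u$ and $r$, and given $Au$, the variable $\ip{Aq_\perp}{\omega'}_\pi$ is centered Gaussian with standard deviation at most $C\sqrt{j/L}\,\|\omega'\|_\pi$. A union bound gives, w.h.p.,
\[
\ip{Aq_\perp}{\omega'}_\pi\le C\sqrt j\,pmr\sqrt{(\eta_q+s_1\Lambda)/n}.
\]
In the first case of Step 1 this event is again independent of $r$. Since $\eta_q/n\le C\nu^4(1+j/s)$, adding the three estimates proves \eqref{eq:corr}.

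\emph{Step 3: Recurrence inequality.} Let
\[
\Psi_k=\sum_l\pi_l\|\hat x_{l,k}-x\|^2=\|z_k\|^2+\|\Delta_k\|_\pi^2\asymp E_k^2.
\]
Since $x\in\mathcal C_l$ for all $l$, we have $R_k\le2\|Az_k\|_\pi\le C\sqrt{N/L}\,\|z_k\|$. Lemma~\ref{l:track} gives $\Psi_k\le2\|z_k\|^2$ for all $k$, and $\|z_k\|=(1+o(1))\|x\|$ for $k\le k_0$. The normal cone property in Lemma~\ref{l:local} gives
\[
\|\hat x_{l,k}-x\|^2\le\|v_{l,k}-x\|^2-\|\hat x_{l,k}-v_{l,k}\|^2+\frac{2t_{l,k}}N\big(\|x\|_1-\|\hat x_{l,k}\|_1\big).
\]
Average this with weights $\pi$. Use Jensen's inequality on the first term, and $\sum_l\pi_lt_{l,k}\|\Delta_{l,k}\|_1\le C\kappa R_k^2$ on the last. For $k>k_0$ we obtain
\begin{equation}\label{eq:fejer}
N(\Psi_k-\Psi_{k-1})\le-\tfrac12R_k^2+4\kappa|w_k|_\pi\big(\|x\|_1-\|\bar x_k\|_1\big)_+.
\end{equation}
At a regular iteration, \eqref{eq:sizes} bounds the last term by $C\alpha_0pm\|z_k\|^2$. For small $\nu$, regular iterations thus satisfy
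\begin{equation}\label{eq:dec}
(1+cpm/N)\Psi_k\le\Psi_{k-1}.
\end{equation}
Put $E_*=r_*+2\|x_{\T^c}\|_1/\sqrt s$. The triangle inequality gives
\begin{equation}\label{eq:cone}
\|z_k\|_1\le2\sqrt s\|z_k\|+2\|x_{\T^c}\|_1+\|\bar x_k\|_1-\|x\|_1.
\end{equation}
If $\|z_k\|>E_*$ and $k>k_0$ is not regular, then $\|\bar x_k\|_1>\|x\|_1$, and \eqref{eq:fejer} gives $\Psi_k\le\Psi_{k-1}$. In all cases, $\Psi_k\le\max(\Psi_{k-1},2E_*^2)$ for $k>k_0$. So once $\|z_k\|\le E_*$ at some $k\ge k_0$, the error stays below $CE_*$.

\emph{Step 4: All earlier iterations are regular.} We may assume $\|z_{k_0}\|>E_*$. Then $\|x\|_1\le2\sqrt s\|x\|$, so $R_0\le C\sqrt m\|x\|$, and $k_0$ is confined as before.

Suppose inductively that $k-1$ is confined and that $\|z_{k_0}\|,\dots,\|z_k\|$ all exceed $E_*$. By \eqref{eq:conf} and \eqref{eq:cone}, $\|z_{k-1}\|_1\le4\sqrt s\|z_{k-1}\|$. Then \eqref{eq:upper} and \eqref{eq:move} give $\sqrt N\|z_k-z_{k-1}\|\le C\kappa\sqrt m\|z_{k-1}\|$, so $k$ is regular. By \eqref{eq:dec}, $\|\bar x_k\|\le3\|x\|$. Also $pL\kappa^2\ge C_0\alpha_0^2\Lambda\ge1$.

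If $k$ were not confined, Lemma~\ref{l:exit} and \eqref{eq:sizes} would give $q$ with $j\ge cs$, $\ip q{z_k}>0$ and
\[
\ip{Aq}{w_k}_\pi\ge c\sqrt\nu\,pm\|z_k\|\,j/\sqrt s.
\]
For small $\nu$ this contradicts \eqref{eq:corr}. So $k$ is confined, which completes the induction.

Thus \eqref{eq:dec} holds until the error reaches $E_*$. Fixing $\nu$ proves (a). In part (b), \eqref{eq:dec} shows that $\log\sqrt{\Psi_k}-\epsilon/\sqrt{\Psi_k}$ decreases by at least $c/N$ at each of these iterations. Therefore
\[
\log\sqrt{\Psi_{k_0}/\Psi_k}+\epsilon/\sqrt{\Psi_k}\ge c(k-k_0)/N.
\]
One of the two terms on the left is at least half of the right side, which proves (b) for $k\ge2k_0$. For smaller $k$ the bound is immediate, since $k_0=o(N)$. \QEDB

\subsection{Proof of Theorem~\ref{t:l1}}
Let $i_l$ be the index of the largest entry of the row $A_l$ in magnitude. It is almost surely unique. Suppose a feasible $u$ has $u_i\ne0$ at some index $i\ne i_l$ with $(v_{l,k})_i=0$. Set $u_i$ to zero, and add $A_{l,i}u_i/A_{l,i_l}$ to coordinate $i_l$. This preserves $A_lu$ and lowers the cost of NBPDN-1 by at least $|u_i|(1-|A_{l,i}|/|A_{l,i_l}|)>0$.

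Every minimizer is therefore supported on $\mathrm{supp}(v_{l,k})\cup\{i_l\}$. The same argument shows that the local basis pursuit denoising estimate is supported on $\{i_l\}$. By induction, all estimates are supported on $\{i_1,\dots,i_L\}$. A fixed index belongs to this set with probability at most $L/N$, which proves the bound. \QEDB

\begin{thebibliography}{99}
\bibitem{ZCMR} A. Zaki, S. Chatterjee, P. P. Mitra and L. K. Rasmussen, ``Locally convex sparse learning over networks,'' arXiv:1804.00130, 2018.
\bibitem{MBG} G. Mateos, J. A. Bazerque and G. B. Giannakis, ``Distributed sparse linear regression,'' \emph{IEEE Trans. Signal Process.}, 2010.
\bibitem{MXAP} J. Mota, J. Xavier, P. Aguiar and M. P\"uschel, ``Distributed basis pursuit,'' \emph{IEEE Trans. Signal Process.}, 2012.
\bibitem{DHTP} A. Zaki, P. P. Mitra, L. K. Rasmussen and S. Chatterjee, ``Estimate exchange over network is good for distributed hard thresholding pursuit,'' arXiv:1709.07731, 2017.
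\bibitem{JSSH} Y. Ji, G. Scutari, Y. Sun and H. Honnappa, ``Distributed sparse regression via penalization,'' \emph{J. Mach. Learn. Res.}, 2023; arXiv:2111.06530.
\bibitem{MSSC} M. Maros, G. Scutari, Y. Sun and G. Cheng, ``Decentralized sparse linear regression via gradient-tracking,'' arXiv:2201.08507.
\bibitem{ATC} Y. Ji, G. Scutari, Y. Sun and H. Honnappa, ``Distributed (ATC) gradient descent for high dimension sparse regression,'' \emph{IEEE Trans. Inf. Theory}, 2023.
\bibitem{DGD2} M. Maros and G. Scutari, ``DGD$^2$: A linearly convergent distributed algorithm for high-dimensional statistical recovery,'' \emph{NeurIPS}, 2022.
\bibitem{DT} D. L. Donoho and J. Tanner, ``Counting faces of randomly projected polytopes when the projection radically lowers dimension,'' \emph{J. Amer. Math. Soc.}, 2009.
\bibitem{ALMT} D. Amelunxen, M. Lotz, M. B. McCoy and J. A. Tropp, ``Living on the edge: Phase transitions in convex programs with random data,'' \emph{Inf. Inference}, 2014.
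\bibitem{OTH} S. Oymak, C. Thrampoulidis and B. Hassibi, ``The squared-error of generalized LASSO: A precise analysis,'' \emph{Allerton Conference}, 2013.
\bibitem{SC} W. Su and E. Cand\`es, ``SLOPE is adaptive to unknown sparsity and asymptotically minimax,'' \emph{Ann. Statist.}, 2016.
\bibitem{BCW} A. Belloni, V. Chernozhukov and L. Wang, ``Square-root lasso: Pivotal recovery of sparse signals via conic programming,'' \emph{Biometrika}, 2011.
\bibitem{J} L. Jacques, ``Error decay of (almost) consistent signal estimations from quantized Gaussian random projections,'' \emph{IEEE Trans. Inf. Theory}, 2016.
\bibitem{CY} J. Chen and M. Yuan, ``Optimal quantized compressed sensing via projected gradient descent,'' arXiv:2407.04951.
\bibitem{NOP} A. Nedi\'c, A. Ozdaglar and P. A. Parrilo, ``Constrained consensus and optimization in multi-agent networks,'' \emph{IEEE Trans. Autom. Control}, 2010.
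\bibitem{ANW} A. Agarwal, S. Negahban and M. J. Wainwright, ``Fast global convergence of gradient methods for high-dimensional statistical recovery,'' \emph{Ann. Statist.}, 2012.
\bibitem{XZ} L. Xiao and T. Zhang, ``A proximal-gradient homotopy method for the sparse least-squares problem,'' \emph{SIAM J. Optim.}, 2013.
\bibitem{CRT} E. Cand\`es, J. Romberg and T. Tao, ``Stable signal recovery from incomplete and inaccurate measurements,'' \emph{Comm. Pure Appl. Math.}, 2006.
\bibitem{V} R. Vershynin, ``Introduction to the non-asymptotic analysis of random matrices,'' in \emph{Compressed Sensing: Theory and Applications}, Cambridge Univ. Press, 2012.
\bibitem{F} J. Friedman, ``A proof of Alon's second eigenvalue conjecture and related problems,'' \emph{Mem. Amer. Math. Soc.}, 2008.
\end{thebibliography}
\end{document}
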